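# Breaking the $3^n$ barrier for Kemeny rank aggregation with ties

Claude

*Autonomous unpublished manuscript*

Rank aggregation under the Kemeny-Snell distance accepts rankings that are incomplete or contain ties, and it may return a consensus with ties. For $n$ alternatives, the standard dynamic program and its exact linear programming formulation have size about $3^n$, compared with about $2^n$ when the consensus must be strict. This work derives a structural decomposition that applies to every instance. It yields a deterministic algorithm that uses $O(2.872^n)$ arithmetic operations, and an exact linear programming formulation of size $O(2.872^n)$. For polynomially many unweighted judges, a separate randomized algorithm takes time $O(2.6^n)$. The new formulation is exponentially smaller than every extended formulation of the weak order polytope, on which existing formulations are based. Nevertheless, ties carry an exponential price. A linear program whose constraints depend only on $n$, and which is exact for any number of judges, needs $(\sqrt5)^{\,n-o(n)}$ inequalities, even if the consensus is limited to five tiers. With a limit of four tiers, the minimum size is $2^{n\pm o(n)}$.

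*Key words:* Group decision-making; Rank aggregation; Exact algorithms; Extended formulations.

## 1. Introduction

A group that evaluates proposals, candidates, or policies can seldom distinguish every pair of them. Its members report ties and omit alternatives, and a faithful summary of their opinions may need ties as well. The framework of Kemeny and Snell (1962) accommodates such data by selecting a ranking of minimum total distance to the evaluations. Finding that ranking is NP-hard (Bartholdi et al. 1989), even for three judges (Madarasi 2026, Peters 2026).

Yoo and Escobedo (2021) proposed two tools for solving the problem exactly. The first is a binary program, GKBP, whose constraints are the basic facets of the weak order polytope (Fiorini and Fishburn 2004). The second is the Non-strict Extended Condorcet Criterion (NXCC), which splits an instance when decisive majorities separate groups of alternatives. Escobedo and Yasmin (2020) derive further facets of the polytope, and Kawashima and Sukegawa (2026) strengthen NXCC. Two questions underlie this line of work. Can an instance be decomposed profitably when no Condorcet-type partition exists? How large must a formulation become before its linear relaxation is exact?

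The benchmark for both questions is dynamic programming over subsets. Placing one alternative at a time takes $O^*(2^n)$ steps (see Betzler et al. 2009), where $O^*$ suppresses factors polynomial in the input size. That recursion tolerates ties in the inputs, but the rankings it builds are strict. Placing one group of tied alternatives at a time takes $O^*(3^n)$ steps. Davis-Stober et al. (2018) give the corresponding network formulations, with $n2^{n-1}$ inequalities for the linear order polytope and $3^n-2^n$ for the weak order polytope. They also record a lower bound of $(3/2)^{\lfloor n/2\rfloor}$, obtained from Kaibel and Weltge (2015) and Maksimenko (2017). We know of no earlier algorithm or exact formulation with a proven worst-case base below 3 when the consensus may contain arbitrary ties.

This paper makes three contributions. First, it shows that every instance reduces to subproblems on at most $n/2$ alternatives together with minimum cut problems. This gives an algorithm with $O(2.872^n)$ arithmetic operations for complete or incomplete inputs and arbitrary judge weights. A second, randomized algorithm lowers the base to 2.6 for polynomially bounded integer data. Second, it converts the decomposition into an exact linear program of size $O(2.872^n)$. Third, it proves that an exact linear program with instance-independent constraints needs $(\sqrt5)^{\,n-o(n)}$ inequalities, where $\sqrt5\approx2.236$. The growth rate of the smallest exact formulation therefore lies strictly between 2 and 3. Ties make the problem exponentially harder for linear programming, although it remains exponentially easier than describing the weak order polytope.

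Section 2 fixes notation and defines exact formulations. Section 3 presents the decomposition and the algorithms, Section 4 derives the formulation, and Section 5 proves the lower bounds. Section 6 discusses limitations.

## 2. Distance metrics and exact formulations

A *ranking* $\boldsymbol r$ is an ordered partition of the alternatives into nonempty *tiers*. Alternatives in the same tier are tied. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $V$ | The set of $n$ alternatives |
| $r_i<r_j$ | $\boldsymbol r$ places $i$ strictly ahead of $j$ |
| $p_{ij}$ | Total weight of the judges who rank both $i$ and $j$ and prefer $i$ |
| $t_{ij}$ | Total weight of the judges who rank both and tie them |
| $w_{ij}$ | $p_{ji}+t_{ij}-p_{ij}$ for $i\ne j$, with $w_{ii}=0$ |
| $w(X,Y)$ | $\sum_{i\in X,\,j\in Y}w_{ij}$ |
| $[E]$ | 1 if the statement $E$ holds, and 0 otherwise |

**Table 1** Symbols and notation

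Judges have nonnegative rational weights. The Kemeny-Snell distance from an evaluation $\boldsymbol a$ to $\boldsymbol r$ is the sum of $|\operatorname{sign}(a_i-a_j)-\operatorname{sign}(r_i-r_j)|$ over the unordered pairs that $\boldsymbol a$ ranks. Suitable weights give the normalized distance for incomplete rankings of Moreno-Centeno and Escobedo (2016).

A pair adds $p_{ij}+p_{ji}$ to the total weighted distance when $\boldsymbol r$ ties it, and $2p_{ji}+t_{ij}$ when $r_i<r_j$. Up to an additive constant, the total distance is therefore
$$\operatorname{cost}_w(\boldsymbol r)=\sum_{i,j:\ r_i<r_j}w_{ij}.$$
Write $\operatorname{OPT}(w)$ for its minimum. The matrix $w$ is the transpose of the cumulative ranking-matrix in GKBP, and $w_{ij}<0$ says that a decisive majority prefers $i$ to $j$. Since $w_{ij}+w_{ji}=2t_{ij}$, we have
$$w_{ij}+w_{ji}\ge0\qquad\text{for all }i,j.\tag{1}$$
Call a rational matrix with zero diagonal *admissible* if it satisfies (1). The construction of McGarvey (1953) shows that there is no further restriction.

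**Proposition 2.1** *Every admissible matrix is a positive multiple of the matrix of a profile of unweighted complete rankings, with ties allowed.*

*Proof.* Take a strict ranking in which $i$ and $j$ are adjacent, together with its reverse. These two judges contribute zero to $w$. Modify them so that both prefer $i$, both prefer $j$, or both tie the pair. Their only nonzero contribution is then to $(w_{ij},w_{ji})$, and it equals $(-2,2)$, $(2,-2)$, or $(2,2)$. These vectors generate the half-plane (1). Combine such judges over all pairs and clear denominators. ■

We use the general notion of a linear formulation from Chan et al. (2016) and Braun et al. (2015).

**Definition 2.2** *Let $\mathcal R$ be a set of rankings of $V$. An exact formulation of Kemeny aggregation over $\mathcal R$ consists of a polyhedron $\Pi$, a point $\boldsymbol z^{\boldsymbol r}\in\Pi$ for each $\boldsymbol r\in\mathcal R$, and an affine function $G_w$ for each admissible $w$, such that*
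$$G_w(\boldsymbol z^{\boldsymbol r})=\operatorname{cost}_w(\boldsymbol r)\quad(\boldsymbol r\in\mathcal R),\qquad \min_\Pi G_w=\min_{\mathcal R}\operatorname{cost}_w .$$
*The polyhedron and the points do not depend on $w$. The size is the number of inequalities describing $\Pi$. Unless stated otherwise, $\mathcal R$ contains all rankings.*

Any numbers of variables and equations are permitted. The definition covers every way of making the GKBP relaxation exact by adding a fixed family of valid inequalities and auxiliary variables. An extended formulation of the weak order polytope meets a stronger requirement: it is exact for all matrices, including those that violate (1).

## 3. A structural decomposition for rankings with ties

### 3.1. Three kinds of subproblems

For $X\subseteq V$, let $f(X)$ be the minimum cost of a ranking of $X$ alone. Choosing the first tier gives
$$f(\emptyset)=0,\qquad f(X)=\min_{\emptyset\ne B\subseteq X}\{w(B,X\setminus B)+f(X\setminus B)\}.\tag{2}$$
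Applied to all subsets, this is the $3^n$ recursion. We apply it only when $|X|\le n/2$.

The second subproblem divides an *outer* set $O$ between the top and the bottom of the ranking. For disjoint $P,Q\subseteq V$, put
$$\bar w(P,Q)=w(P,V\setminus P)+w(V\setminus(P\cup Q),Q),$$
and define
$$g(O)=\min_{P\sqcup Q=O}\{f(P)+f(Q)+\bar w(P,Q)\}.\tag{3}$$

The third subproblem divides a set $D$ between two tiers, one on each side of a disjoint *middle* set $M$:
$$\mu(M,D)=\min_{B\sqcup B'=D}\{w(B,M)+w(M,B')+w(B,B')\}.\tag{4}$$
Empty parts are allowed in (3) and (4). Condition (1) makes (4) easy, because
$$w(B,D\setminus B)=\sum_{i\in B}\sum_{j\in D\setminus B}\frac{w_{ij}+w_{ji}}2+\sum_{i\in B}\sum_{j\in D}\frac{w_{ij}-w_{ji}}2 .$$
Thus the objective in (4) is a cut function with nonnegative capacities plus an affine function of the indicator vector of $B$. One minimum cut computation minimizes it (Picard and Ratliff 1975).

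### 3.2. Deriving the decomposition

**Definition 3.1** *An ordered partition $(O,M,D)$ of $V$, with empty parts allowed, is light if*
$$|O|\le n/2,\qquad |M|\le n/2,\qquad \min\{|O|,|M|,|D|\}\le n/5 .$$

**Lemma 3.2** *Every ranking can be written, from best to worst, as $(P,B,M,B',Q)$ so that:*

1. *each of $P,M,Q$ is a possibly empty union of consecutive tiers;*
2. *each of $B,B'$ is a single tier or is empty;*
3. *$(P\cup Q,\ M,\ B\cup B')$ is light.*

*Proof.* If a tier has at least $n/2$ alternatives, take it as $B$ and put $M=B'=\emptyset$. Assume from now on that all tiers are smaller.

Lay the tiers in order around a circle of circumference $n$, as closed arcs whose lengths are their cardinalities. Call their endpoints *breakpoints*, and call the breakpoint between the last and first tiers the *origin*. A *separator* is either a tier or a breakpoint, the latter standing for an empty tier.

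Suppose that two separators contain a pair of antipodal points, one point each. Deleting the separators leaves two arcs, possibly empty, each of length at most $n/2$. The closure of at least one arc contains the origin. Take that arc as $P\cup Q$, the other arc as $M$, and the separators as $B,B'$. It remains to choose the separators so that either their total length or the length of one remaining arc is at most $n/5$.

Call a tier *large* if its length exceeds $n/5$. If the antipode of some breakpoint is a breakpoint, or lies in a tier that is not large, we have such a choice. Otherwise, the antipode of every breakpoint is interior to a large tier.

In that case let $T$ be a largest tier, which is large. The antipodes of its two endpoints are interior to large tiers $T'$ and $T''$. Neither equals $T$, since $|T|<n/2$. Moreover, $T'\ne T''$, because the two antipodes are at distance $|T|$, whereas two interior points of $T'$ are at distance less than $|T'|\le|T|$.

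The three gaps between $T,T',T''$ have total length less than $2n/5$. Hence one of the two gaps adjacent to $T$ has length less than $n/5$. The tiers bordering this gap are $T$ and one of $T',T''$. They contain antipodal points, so they are the required separators. ■

A ranking with five equal tiers shows that $n/5$ cannot be reduced in this lemma. Put
$$\gamma=5\cdot2^{-4/5}=2.8717\ldots$$

**Theorem 3.3** *For every admissible $w$,*
$$\operatorname{OPT}(w)=\min_{(O,M,D)\ \mathrm{light}}\{g(O)+f(M)+\mu(M,D)\}.\tag{5}$$
*Consequently, a Kemeny optimal ranking, with ties allowed, can be found deterministically with $n^{O(1)}\gamma^n=O(2.872^n)$ arithmetic operations and $O^*(2^n)$ space, given $w$. The inputs may be weighted, incomplete, and non-strict.*

*Proof.* Consider a ranking $(P,B,M,B',Q)$ satisfying the first two conditions of Lemma 3.2. Its cost is the sum of its internal costs on $P$, $M$, and $Q$, plus
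$$\bar w(P,Q)+w(B,M)+w(M,B')+w(B,B').\tag{6}$$
Once $O=P\cup Q$, $M$, and $D=B\cup B'$ are fixed, the choices inside these three sets do not interact. Their best combination costs $g(O)+f(M)+\mu(M,D)$. Every term of (5) is therefore the cost of a ranking, and Lemma 3.2 shows that every ranking costs at least as much as some term.

Tabulating (2) and (3) for sets of size at most $n/2$ involves $O(2^n2^{n/2})$ terms, and $2^{3/2}<\gamma$. The number of light partitions is at most
$$3\sum_{j\le n/5}\binom nj2^{n-j}\le3\sum_{j=0}^n\binom nj2^{n-j}\,2^{n/5-j}=3\left(\tfrac52\cdot2^{1/5}\right)^n=3\gamma^n .$$
Each requires two table entries and one minimum cut. Only the tables need to be stored, and their minimizers recover the ranking. ■

When NXCC gives a nontrivial partition, the algorithm can be run on each subset separately. The exponent then involves only the size of the largest subset.

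### 3.3. A faster algorithm for integer data

For small integer data, fast matrix multiplication gives a further improvement. The next result does not use (1). It combines the three-way splitting of Williams (2005) with the familiar random restriction of three-valued variables to two values (see Beigel and Eppstein 2005).

**Theorem 3.4** *Let $w$ be any integer matrix with $|w_{ij}|\le W$, where $W\ge1$. A randomized algorithm finds a minimum-cost ranking, with ties allowed, with probability $1-2^{-\Omega(n)}$ in time $O^*(W\beta^n)$, where $\beta=3\cdot2^{-0.62/3}<2.6$.*

*Proof.* See Appendix A.

For unweighted judges, $W$ can be taken to be the number of judges.

## 4. An exact linear programming formulation for Kemeny aggregation

### 4.1. Formulating the two-tier subproblem

For disjoint $M,D$ and a variable $\lambda\ge0$, a *cut block* has variables $\xi_i$ and $\eta_{ij}$ subject to
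$$0\le\xi_i\le\lambda\quad(i\in D),\qquad \eta_{ij}\ge0,\quad\eta_{ij}-\eta_{ji}=\xi_i-\xi_j\quad(i,j\in D,\ i\ne j).\tag{7}$$
Its objective is
$$C_{M,D}=\sum_{i\in D}\big(\xi_i\,w(\{i\},M)+(\lambda-\xi_i)\,w(M,\{i\})\big)+\sum_{i\ne j\in D}w_{ij}\eta_{ij}.$$
When $\lambda=1$, a split $B\sqcup B'=D$ is represented by $\xi_i=[i\in B]$ and $\eta_{ij}=[i\in B,\ j\in B']$. At this point, $C_{M,D}$ equals the expression minimized in (4).

**Lemma 4.1** *If $w$ is admissible, every solution of (7) satisfies $C_{M,D}\ge\lambda\,\mu(M,D)$.*

*Proof.* Subtract $\min\{\eta_{ij},\eta_{ji}\}$ from both variables of each pair. By (1), the objective does not increase, and afterwards $\eta_{ij}=\max\{\xi_i-\xi_j,0\}$. The objective is now the integral, over $0\le\theta<\lambda$, of the expression in (4) at $B=\{i:\xi_i>\theta\}$. The integrand is at least $\mu(M,D)$. ■

### 4.2. Deriving the full formulation

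Recursions (2) and (3) are expressed through flows, in the manner of Martin et al. (1990). The formulation has the following nonnegative variables:

- $\lambda_{O,M,D}$ for every light partition, each with its own cut block;
- $\pi_{P,Q}$ for all disjoint $P,Q$ with $|P\cup Q|\le n/2$;
- $\varphi_{X,B}$ for $\emptyset\ne B\subseteq X$ with $|X|\le n/2$.

All sums below range over existing variables.
$$\text{minimize}\quad\sum_{X,B}w(B,X\setminus B)\,\varphi_{X,B}+\sum_{P,Q}\bar w(P,Q)\,\pi_{P,Q}+\sum_{(O,M,D)}C_{M,D}\tag{8a}$$
subject to the cut block constraints (7) and
$$\sum_{(O,M,D)}\lambda_{O,M,D}=1,\tag{8b}$$
$$\sum_{P\sqcup Q=O}\pi_{P,Q}=\sum_{M,D}\lambda_{O,M,D}\qquad(|O|\le n/2),\tag{8c}$$
$$\sum_B\varphi_{X,B}-\sum_{B\subseteq V\setminus X}\varphi_{X\cup B,B}=\sum_{O,D}\lambda_{O,X,D}+\sum_Q\pi_{X,Q}+\sum_P\pi_{P,X}\qquad(0<|X|\le n/2).\tag{8d}$$
Constraint (8b) selects a light partition, and (8c) divides its outer set. Constraint (8d) removes one tier at a time from each of $P$, $M$, and $Q$.

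**Theorem 4.2** *Program (8) is an exact formulation of Kemeny aggregation with $O(n^2\gamma^n)=O(2.872^n)$ variables and constraints.*

*Proof.* The size follows from the counts in Theorem 3.3.

Given a ranking, fix a decomposition from Lemma 3.2. Set its $\lambda$ and $\pi$ variables to 1, and encode $(B,B')$ in its cut block. Send one unit of flow from each nonempty set among $P,M,Q$ to the empty set by removing its tiers in order. Set all other variables to 0. This point is feasible and does not depend on $w$. By (6), its objective value is the cost of the ranking.

Now take any feasible point. By (2), $w(B,X\setminus B)\ge f(X)-f(X\setminus B)$. Multiplying by $\varphi_{X,B}$, summing, and using (8d) shows that the first sum in (8a) is at least
$$\sum\lambda_{O,M,D}\,f(M)+\sum\pi_{P,Q}\,\big(f(P)+f(Q)\big).$$
By (3), (8c), and Lemma 4.1, the whole objective is at least
$$\sum\lambda_{O,M,D}\,\big(f(M)+g(O)+\mu(M,D)\big).$$
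By (5) and (8b), this is at least $\operatorname{OPT}(w)$. ■

Some applications limit the number of tiers in the consensus (see Romano et al. 2026). Cut blocks alone handle four tiers.

**Proposition 4.3** *Kemeny aggregation over rankings with at most four tiers has an exact formulation of size $O(n^22^n)$.*

*Proof.* For each $S\subseteq V$, introduce $\lambda_S\ge0$ with objective coefficient $w(S,V\setminus S)$, and require $\sum_S\lambda_S=1$. Attach two cut blocks to $\lambda_S$, with $(M,D)=(\emptyset,S)$ and $(\emptyset,V\setminus S)$. A ranking has at most four tiers exactly when it consists of at most two tiers on some $S$ followed by at most two on $V\setminus S$. Exactness follows from Lemma 4.1. ■

## 5. Lower bounds for formulations with ties

### 5.1. From formulations to separating families

Fix an integer $q\ge2$, and let $\zeta$ be a primitive $q$-th root of unity. For $\boldsymbol u\in\mathbb Z[\zeta]^m$ and $\boldsymbol x\in\mathbb Z_q^m$, put
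$$\Phi_{\boldsymbol u}(\boldsymbol x)=\sum_{i=1}^mu_i\zeta^{x_i}.$$
Call a family of subsets of $\mathbb Z_q^m$ *separating* if it has the following property. Whenever $\boldsymbol u\in\mathbb Z[\zeta]^m$, $b\in\mathbb Z[\zeta]$, and $\Phi_{\boldsymbol u}(\boldsymbol x)\ne b$, some member contains $\boldsymbol x$ and contains no solution of $\Phi_{\boldsymbol u}=b$.

**Lemma 5.1** *For fixed $q$, every separating family has at least $q^{m-o(m)}$ members.*

*Proof.* See Appendix B.

The link to formulations is the covering argument of Yannakakis (1991).

**Lemma 5.2** *Consider a formulation over $\mathcal R$ of size $s$, and rankings $\boldsymbol r(\boldsymbol x)\in\mathcal R$ indexed by $\boldsymbol x\in\mathbb Z_q^m$. Suppose that for every $\boldsymbol u$ and $b$ there is a function $h=\operatorname{cost}_w+\text{constant}$ such that:*

1. *the formulation is exact for $w$;*
2. *$h\ge0$ on $\mathcal R$;*
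3. *$h(\boldsymbol r(\boldsymbol x))=0$ if and only if $\Phi_{\boldsymbol u}(\boldsymbol x)=b$.*

*Then $s\ge q^{m-o(m)}$.*

*Proof.* For $1\le t\le s$, let $R_t$ consist of those $\boldsymbol x$ for which inequality $t$ has positive slack at $\boldsymbol z^{\boldsymbol r(\boldsymbol x)}$. Put $R_0=\mathbb Z_q^m$. By Lemma 5.1, it suffices to show that $R_0,\dots,R_s$ is separating.

Let $\Phi_{\boldsymbol u}(\boldsymbol x)\ne b$. If the equation has no solution, use $R_0$. Otherwise $\min_{\mathcal R}h=0$. By exactness and linear programming duality, $h(\boldsymbol r)$ is a nonnegative combination of the slacks at $\boldsymbol z^{\boldsymbol r}$, with multipliers independent of $\boldsymbol r$. Since $h(\boldsymbol r(\boldsymbol x))>0$, some inequality $t$ has a positive multiplier and $\boldsymbol x\in R_t$. Its slack vanishes wherever $h$ does, so $R_t$ contains no solution. ■

### 5.2. Encoding cyclic variables with ties

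As in Fiorini et al. (2015), the function $h$ will be the squared magnitude of an affine expression. The obstacle is that expanding such a square produces penalties for ties, whereas (1) permits only rewards. We overcome this by representing each variable with two alternatives in cyclically consecutive tiers.

**Theorem 5.3** *Let $q\in\{4,5\}$, and let $\mathcal R$ contain all rankings with exactly $q$ tiers. Every exact formulation of Kemeny aggregation over $\mathcal R$ has size at least $q^{n/2-o(n)}$.*

*Proof.* Call a function on a set of rankings *realizable* if it is the restriction of $\operatorname{cost}_w+\text{constant}$ for an admissible $w$ and a rational constant. Realizable functions are closed under nonnegative rational combinations. They include rational constants and the functions
$$\pm\operatorname{sign}(r_j-r_i),\qquad-[r_i=r_j].\tag{9}$$

Call a set $F$ of rankings *exposed* if it is the zero set of a realizable function $h_0$ that is nonnegative on all rankings. Suppose that $h_1$ is realizable and nonnegative on an exposed set $F$, and extend it to all rankings through its matrix. There are finitely many rankings. Hence, for a large integer $K$, the function $Kh_0+h_1$ is nonnegative and vanishes exactly on $F\cap\{h_1=0\}$. This set is therefore exposed as well.

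*Step 1: fixing the tiers.* Choose anchors $v_0,\dots,v_{q-1}\in V$. The function
$$\sum_{\alpha=0}^{q-2}\big(1-\operatorname{sign}(r_{v_{\alpha+1}}-r_{v_\alpha})\big)$$
exposes the rankings that place the anchors strictly in this order. On that set, $1-\sum_\alpha[r_i=r_{v_\alpha}]$ is realizable and nonnegative for each other alternative $i$. Thus the set $F_1$ in which, additionally, every alternative is tied with an anchor is exposed.

On $F_1$, let $x_i\in\{0,\dots,q-1\}$ be the index of the anchor tied with $i$. The functions $-[x_i=\alpha]$ are realizable. So is $[x_i=\alpha]=1-\sum_{\alpha'\ne\alpha}[x_i=\alpha']$. Hence every rational-valued function of a single $x_i$ is realizable on $F_1$.

*Step 2: forming couples.* Define $\sigma:\mathbb Z_q\to\mathbb Q$ by
$$\sigma(0)=0,\qquad\sigma(d)=1-2d/q\quad(1\le d\le q-1).$$
On $F_1$,
$$\sigma(x_j-x_i\bmod q)=\operatorname{sign}(r_j-r_i)-\tfrac2q(x_j-x_i),$$
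so this function is realizable with either sign.

Arrange the non-anchors into $m=\lfloor(n-q)/2\rfloor$ couples $(i,i')$, for $i=1,\dots,m$. The unique maximizer of $\sigma$ is $1$. The nonnegative realizable function $\sum_i\big(\sigma(1)-\sigma(x_{i'}-x_i)\big)$ therefore enforces
$$x_{i'}\equiv x_i+1\pmod q\qquad(i=1,\dots,m).$$
If an alternative $j$ is left over, use $1-[x_j=0]$ to tie it with $v_0$. The resulting exposed set $F_2$ contains exactly one ranking $\boldsymbol r(\boldsymbol x)$ for each $\boldsymbol x\in\mathbb Z_q^m$. Each has $q$ tiers and so belongs to $\mathcal R$.

*Step 3: removing the sign restriction.* Fix two couples, and let $d=x_j-x_i\in\mathbb Z_q$. The pairs $(i,j)$, $(i,j')$, and $(i',j)$ make the following functions realizable on $F_2$:
$$\pm\sigma(d),\quad\pm\sigma(d+1),\quad\pm\sigma(d-1),\quad-[d=0],\quad-[d=-1],\quad-[d=1].$$
The definition of $\sigma$ gives
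$$[d=0]+[d=-1]=\sigma(d+1)-\sigma(d)+2/q,$$
$$[d=0]+[d=1]=\sigma(d)-\sigma(d-1)+2/q.$$
Moving one indicator to the right-hand side shows that $[d=0]$, $[d=-1]$, and $[d=1]$ are also realizable with a positive sign.

For $q=4$, these three indicators and the constant 1 span all functions on $\mathbb Z_q$. For $q=5$, they do so together with $\sigma$, since $\sigma(2)\ne\sigma(3)$. Thus every rational-valued function of $x_j-x_i\bmod q$ is realizable on $F_2$.

*Step 4: encoding an equation.* For $y\in\mathbb Q(\zeta)$, let $\|y\|^2=\operatorname{Tr}_{\mathbb Q(\zeta)/\mathbb Q}(y\bar y)$. This is the sum of the squared moduli of the conjugates of $y$. It is rational, and it is positive unless $y=0$. We have
$$\|\Phi_{\boldsymbol u}(\boldsymbol x)-b\|^2=\sum_{i,j}\operatorname{Tr}\big(u_i\bar u_j\zeta^{x_i-x_j}\big)-2\sum_i\operatorname{Tr}\big(u_i\bar b\,\zeta^{x_i}\big)+\|b\|^2 .$$
Each term is a rational constant or a rational-valued function of one variable or one difference modulo $q$. The sum is therefore realizable on $F_2$. Adding a large multiple of the function exposing $F_2$ gives the function $h$ required by Lemma 5.2. Hence the size is at least $q^{m-o(m)}=q^{n/2-o(n)}$. ■

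**Corollary 5.4** *The minimum size $s(n)$ of an exact formulation of Kemeny aggregation satisfies*
$$(\sqrt5)^{\,n-o(n)}\le s(n)\le O(2.872^n).$$
*The lower bound also holds over rankings with at most five tiers. Over rankings with at most four tiers, the minimum size is $2^{n\pm o(n)}$.*

*Proof.* Combine Theorem 4.2, Proposition 4.3, and Theorem 5.3. ■

Sorting the alternatives into five ordered grades thus requires exponentially more inequalities than the $n2^{n-1}$ that suffice to rank them strictly.

### 5.3. Comparison with the weak order polytope

The same lemmas confirm that the saving in Theorem 4.2 depends on (1).

**Corollary 5.5** *Every extended formulation of the weak order polytope is larger than program (8) by a factor of at least $(3/\gamma)^{n-o(n)}$.*

*Proof.* Such a formulation is exact for every rational matrix, so the tie indicators in (9) are available with both signs. Apply Step 1 with $q=3$ and $m=n-3$, and form no couples. The functions $1$, $[d=0]$, and $\sigma(d)$ span all functions on $\mathbb Z_3$. Step 4 and Lemma 5.2 then give size at least $3^{n-o(n)}$. ■

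## 6. Conclusion

The Kemeny-Snell distance never charges more for tying a pair than the average charge for its two strict orders. This property turns the division of alternatives between two tiers into a minimum cut problem. Together with a decomposition valid for every ranking, it gives an exact algorithm and an exact formulation with base below 3. A complete description of the weak order polytope is exponentially larger than Kemeny aggregation needs. Even so, no exact formulation with ties can approach the size available for strict rankings.

Several limitations remain. We have not determined the optimal base for formulations, which lies between $\sqrt5$ and $5\cdot2^{-4/5}$. The lower bounds concern linear programs with instance-independent constraints and an unrestricted number of judges. They do not constrain general algorithms or cuts generated for a particular instance, so an $O^*(2^n)$ algorithm with ties is not ruled out. Finally, the upper bounds are worst-case guarantees that use exponential memory, and we have not tested them computationally against GKBP.

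## Appendices

### A. Proof of Theorem 3.4

We use one standard fact. The min-plus product of two $N\times N$ integer matrices with entries of absolute value at most $W'$ can be computed in time $O(W'N^{2.38})$, up to factors polylogarithmic in $NW'$ (Coppersmith and Winograd 1990, Alon et al. 1997).

Assume that $n$ is large. By adding at most two alternatives with zero weights, assume also that $3\mid n$. A ranking of $T$ is either a single tier or a concatenation of two rankings, so
$$f(T)=\min\Big\{0,\ \min_{X\sqcup Y=T,\ X,Y\ne\emptyset}\big(f(X)+f(Y)+w(X,Y)\big)\Big\}.\tag{10}$$
Initialize all table entries to 0 and process the sets by increasing size. Every stored value will be the cost of an actual ranking, and hence at most $n^2W$ in absolute value.

Put $Z=V\setminus T$, and treat each of the $O(n^2)$ size patterns $(|X|,|Y|,|Z|)$ separately. Let $K$ be the number of partitions $(X,Y,Z)$ with the given pattern, and let $\delta n$ be the largest difference between two of the three sizes.

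Comparing power series gives $(1+2\cosh\theta)/3\le e^{\theta^2/3}$. Apply the exponential Markov inequality, with $\theta=3\delta/2$, to the relevant size difference in a uniformly random three-way partition. This yields
$$K\le3^ne^{-3\delta^2n/4}.\tag{11}$$
If $\delta>0.45$, then $K\le2.58^n\le\beta^n$, and we enumerate the partitions directly.

*Restricting the partitions.* Suppose that $\delta\le0.45$. In one *trial*, partition $V$ uniformly at random into pools $V_{XY},V_{YZ},V_{ZX}$ of size $n/3$. Let $k$ be an integer nearest to $n/6+(|X|-|Y|)/3$. Consider all subsets
$$U_1\subseteq V_{XY},\qquad U_2\subseteq V_{YZ},\qquad U_3\subseteq V_{ZX}$$
of sizes $k$, $|Y|-n/3+k$, and $|X|-k$, respectively. Each choice defines a distinct partition with the given pattern:
$$X=U_1\cup U_3,\qquad Y=(V_{XY}\setminus U_1)\cup U_2 .$$

Let $N_1,N_2,N_3$ count the choices of the three subsets, and let $N$ be the smallest of these numbers. The three subset sizes are within 1 of
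$$\frac n6+\frac{|X|-|Y|}3,\qquad\frac n6+\frac{|Y|-|Z|}3,\qquad\frac n6+\frac{|X|-|Z|}3 .$$
They are therefore feasible for large $n$. The entropy estimate for binomial coefficients, together with $H(p)\ge4p(1-p)$ for binary entropy, gives
$$N\ge n^{-O(1)}\,2^{(1-4\delta^2)n/3}.\tag{12}$$

*Processing a trial.* Define
$$E(U_3,U_1)=f(X)+w(X,V_{XY}\setminus U_1),\qquad E'(U_1,U_2)=f(Y)+w(U_1,U_2).$$
Then
$$f(X)+f(Y)+w(X,Y)=E(U_3,U_1)+E'(U_1,U_2)+w(U_3,U_2).$$
The set $T=V_{XY}\cup U_2\cup U_3$ does not depend on $U_1$. One min-plus product therefore performs all the updates (10) covered by the trial. Splitting the matrices into $N\times N$ blocks, this takes time $O^*(WN_1N_2N_3N^{-0.62})$.

*Repeating the trials.* By symmetry, a trial covers any given partition with this pattern with probability $N_1N_2N_3/K$. Run $\lceil2nK/(N_1N_2N_3)\rceil$ independent trials. The probability that any of the $3^n$ partitions, over all patterns, is missed is at most $3^ne^{-2n}$. If none is missed, the table is correct by induction on $|T|$.

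By (11) and (12), the time per pattern is
$$O^*(WKN^{-0.62})=O^*\Big(W\beta^n\exp\big(\delta^2n\,(\tfrac{2.48}3\ln2-\tfrac34)\big)\Big)=O^*(W\beta^n),$$
since $\frac{2.48}3\ln2<0.58$. An optimal ranking is recovered from the table by searching for a minimizing split in (10) and recursing, in time $O^*(2^n)$. ■

### B. Proof of Lemma 5.1

A set $F\subseteq\mathbb Z_q^m$ *shatters* a coordinate set $I$ if there are values $\alpha_i\ne\alpha_i'$, for $i\in I$, with the following property: for each $J\subseteq I$, some $\boldsymbol x\in F$ equals $\alpha_i'$ on $J$ and $\alpha_i$ on $I\setminus J$.

Put $\kappa=\binom q2$. We need a form of the Sauer-Shelah lemma that goes back to Natarajan (1989). If $F$ shatters no set of size $d$, then
$$|F|\le\sum_{j<d}\binom mj\kappa^j.\tag{13}$$
To verify it, let $F'$ be the projection of $F$ onto the first $m-1$ coordinates. For each pair of values, let $F_{\alpha\alpha'}$ contain the prefixes that extend in $F$ by both values. Then $|F|\le|F'|+\sum_{\alpha<\alpha'}|F_{\alpha\alpha'}|$. The set $F'$ shatters no $d$-set, and no $F_{\alpha\alpha'}$ shatters a $(d-1)$-set. Induction proves (13), the cases $d=0$ and $m=0$ being immediate.

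*Parameters.* Identify $\mathbb Z[\zeta]$ with $\mathbb Z^\rho$ through an integral basis. Since $\prod_{j=1}^{q-1}(1-\zeta^j)=q$, each element
$$\theta_{\alpha\alpha'}=q/(\zeta^{\alpha'}-\zeta^\alpha)\qquad(\alpha\ne\alpha')$$
belongs to $\mathbb Z[\zeta]$. Let $\Lambda$ be the largest $\ell_1$-norm of these vectors.

Fix $0<\varepsilon<1/(2\kappa)$, and choose an integer $A$ with $(A/\Lambda)^\varepsilon\ge2q$. Put
$$\Omega=\{1,\dots,A\}^\rho,\qquad\Delta=q\cdot A!,\qquad k=\lceil\varepsilon m\rceil,\qquad d=\kappa k .$$
Implied constants may depend on $q$ and $\varepsilon$, but not on $m$.

Two counts will be used. First, sums of at most $m$ terms $u\zeta^\alpha$ with $u\in\Omega$ take $O(m^\rho)$ values. Second, for each $\theta=\theta_{\alpha\alpha'}$, at most $\Lambda A^{\rho-1}$ cosets of $\mathbb Z\theta$ meet $\Omega$. Indeed, each such coset contains a point $u\in\Omega$ with $u+\theta\notin\Omega$, and there are at most $\Lambda A^{\rho-1}$ such points.

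*Gaps.* For $R\subseteq\mathbb Z_q^m$ and $\boldsymbol u\in\Omega^m$, call $(\boldsymbol u,a)$ a *gap* of $R$ if the fiber
$$F(\boldsymbol u,a)=\{\boldsymbol x\in R:\Phi_{\boldsymbol u}(\boldsymbol x)=a\}$$
is nonempty and $F(\boldsymbol u,a+\Delta)$ is empty. Let $\Gamma(R)$ be the sum of $|F(\boldsymbol u,a)|$ over all gaps of $R$. Applying the separating property to every $(\boldsymbol u,\boldsymbol x)\in\Omega^m\times\mathbb Z_q^m$, with $b=\Phi_{\boldsymbol u}(\boldsymbol x)+\Delta$, gives
$$\sum_{R\text{ in the family}}\Gamma(R)\ge|\Omega|^mq^m.\tag{14}$$

We now bound $\Gamma(R)$ for an arbitrary $R$. Call a gap *thick* if its fiber shatters a $d$-set, and *thin* otherwise. For large $m$ we have $d\le m$, so (13) bounds the fiber of a thin gap by $(e\kappa m/d)^d\le(e/\varepsilon)^d$. Thin gaps thus contribute at most
$$|\Omega|^m\,O(m^\rho)\,(e/\varepsilon)^d.\tag{15}$$

*Thick gaps are rare.* By the pigeonhole principle, the fiber of a thick gap shatters a $k$-set $I$ using one common pair of values $\alpha,\alpha'$. Fix such a choice for each thick gap, and write $\theta=\theta_{\alpha\alpha'}$. The *signature* of the gap records:

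- $I$, $\alpha$, and $\alpha'$;
- $u_i$ for $i\notin I$, and the coset $u_i+\mathbb Z\theta$ for $i\in I$;
- the value $a-\zeta^\alpha\sum_{i\in I}u_i$.

The number of signatures is at most
$$2^mq^2\,|\Omega|^{m-k}(\Lambda A^{\rho-1})^k\,O(m^\rho)=|\Omega|^m\,2^m(\Lambda/A)^k\,O(m^\rho)\le|\Omega|^mq^{-m}\,O(m^\rho).\tag{16}$$

Suppose that $(\boldsymbol u,a)$ and $(\boldsymbol u',a')$ have the same signature. Then $u_i'-u_i=\nu_i\theta$ for $i\in I$, with integers $|\nu_i|<A$. For any $J\subseteq I$, choose $\boldsymbol x\in F(\boldsymbol u,a)$ equal to $\alpha'$ on $J$ and to $\alpha$ on $I\setminus J$. Then
$$\Phi_{\boldsymbol u'}(\boldsymbol x)=a+\zeta^\alpha\sum_{i\in I}(u_i'-u_i)+(\zeta^{\alpha'}-\zeta^\alpha)\,\theta\sum_{i\in J}\nu_i=a'+q\sum_{i\in J}\nu_i .$$
Since $\boldsymbol x\in R$ and $(\boldsymbol u',a')$ is a gap, no subset of the $\nu_i$ sums to $A!$.

It follows that fewer than $A\cdot A!$ of the $\nu_i$ are positive. Otherwise some value $j\in\{1,\dots,A-1\}$ would occur at least $A!$ times, and $A!/j$ copies would sum to $A!$. Exchanging the two gaps gives the same bound for the negative $\nu_i$. Thus $\boldsymbol u$ and $\boldsymbol u'$ differ in fewer than $2A\cdot A!$ coordinates.

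The signature and $\boldsymbol u'$ determine $a'$. Each signature therefore belongs to at most $(2Ak+1)^{2A\cdot A!}=m^{O(1)}$ gaps. Every fiber has at most $q^m$ points, so by (16) the thick gaps contribute at most $|\Omega|^mm^{O(1)}$.

*Completing the count.* Together with (15), this gives $\Gamma(R)\le|\Omega|^mm^{O(1)}(e/\varepsilon)^{\kappa\varepsilon m}$. By (14), a separating family has at least
$$q^m\,m^{-O(1)}\,(e/\varepsilon)^{-\kappa\varepsilon m}$$
members. This holds for every sufficiently small fixed $\varepsilon$, and $(e/\varepsilon)^{\kappa\varepsilon}\to1$ as $\varepsilon\to0$. ■

## References

Alon N, Galil Z, Margalit O (1997) On the exponent of the all pairs shortest path problem. *Journal of Computer and System Sciences* 54(2):255–262.

Bartholdi J, Tovey CA, Trick MA (1989) Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare* 6:157–165.

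Beigel R, Eppstein D (2005) 3-coloring in time $O(1.3289^n)$. *Journal of Algorithms* 54(2):168–204.

Betzler N, Fellows MR, Guo J, Niedermeier R, Rosamond FA (2009) Fixed-parameter algorithms for Kemeny rankings. *Theoretical Computer Science* 410(45):4554–4570.

Braun G, Pokutta S, Zink D (2015) Inapproximability of combinatorial problems via small LPs and SDPs. *Proceedings of the 47th ACM Symposium on Theory of Computing*, 107–116.

Chan SO, Lee JR, Raghavendra P, Steurer D (2016) Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM* 63(4):34.

Coppersmith D, Winograd S (1990) Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation* 9(3):251–280.

Davis-Stober CP, Doignon JP, Fiorini S, Glineur F, Regenwetter M (2018) Extended formulations for order polytopes through network flows. *Journal of Mathematical Psychology* 87:1–10.

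Escobedo AR, Yasmin R (2020) Derivations of large classes of facet-defining inequalities of the weak order polytope using ranking structures. arXiv:2008.03799.

Fiorini S, Fishburn PC (2004) Weak order polytopes. *Discrete Mathematics* 275:111–127.

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62(2):17.

Kaibel V, Weltge S (2015) A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry* 53:397–401.

Kawashima D, Sukegawa N (2026) Condorcet-type properties of the linear ordering problem with ties. arXiv:2609.19593.

Kemeny JG, Snell JL (1962) *Mathematical Models in the Social Sciences* (Ginn, Boston).

Madarasi P (2026) The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588.

Maksimenko AN (2017) Boolean quadric polytopes are faces of linear ordering polytopes. arXiv:1704.06170.

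Martin RK, Rardin RL, Campbell BA (1990) Polyhedral characterization of discrete dynamic programming. *Operations Research* 38(1):127–138.

McGarvey DC (1953) A theorem on the construction of voting paradoxes. *Econometrica* 21(4):608–610.

Moreno-Centeno E, Escobedo AR (2016) Axiomatic aggregation of incomplete rankings. *IIE Transactions* 48(6):475–488.

Natarajan BK (1989) On learning sets and functions. *Machine Learning* 4:67–97.

Peters D (2026) Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540.

Picard JC, Ratliff HD (1975) Minimum cuts and related problems. *Networks* 5(4):357–370.

Romano M, Coraggio L, Conversano C, D'Ambrosio A (2026) Kemeny median rankings with ties under constraints on the buckets. arXiv:2611.28925.

Williams R (2005) A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348:357–365.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43(3):441–466.

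Yoo Y, Escobedo AR (2021) A new binary programming formulation and social choice property for Kemeny rank aggregation. *Decision Analysis* 18(4):296–320.
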